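# On the Stability of Box Constrained Least Squares in Limited Angle Tomography: Sharp Rates for Binary Images of Finite Perimeter

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much bound constraints regularize limited angle tomography in the continuous planar model. The rays have slopes in $[-\theta,\theta]$, the noise level is $\delta$, and the unknown is only required to lie between 0 and 1. The true image is binary, with edge length at most $\Lambda r^\beta$ in every disc of radius $r$. For $\beta=1$, which covers Lipschitz domains, the worst $L^1$ error is bounded by a power of $\delta$. When $\Lambda$ exceeds an absolute constant, the best exponent has exact order $\theta/\Lambda$. For $0\le\beta<1$ and small $\delta$, the worst error is $\theta\,(\Lambda/(\theta\log(1/\delta)))^{(2-\beta)/(1-\beta)}$, up to factors depending only on $\beta$. In particular, a bound on the perimeter alone gives exactly the rate $\log^{-2}(1/\delta)$. Incomplete projections of fixed relative accuracy attain these rates with no regularization term and no early stopping.

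*Keywords:* Box constraints, incomplete projections, limited angle tomography, stability.

*MSC:* 65F10, 65R32, 44A12

## 1. Introduction

Reconstruction from projections usually leads to an inconsistent system $Ax=b$ whose unknown is a density with known bounds. One then solves

$$\min_{x\in\mathcal B}\|Ax-b\|^2, \tag{1}$$

where $\mathcal B$ is a box. Scolnik, Echebest and Guardarucci [17] extended the incomplete oblique projections method of [18] to this problem. Their experiments include the limited angle problems of [14], and suggest that the box acts as a regularizer. The distance to the true image falls faster and stays lower, at levels that had previously required explicit regularization. Their theory concerns convergence to a solution of (1), and leaves open how far that solution is from the true image.

In this paper we determine that distance, in the worst case, for binary images. Let $Q=[-1,1]^2$ and $0<\theta\le1$. We set

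$$\mathcal B=\{x\in L^2(Q):0\le x\le1\},\qquad (Ax)(s,\tau)=\int x(s+\tau t,t)\,dt,$$

and measure the data in $L^2(\mathbb R\times[-\theta,\theta])$.

**Definition 1.** *For $0\le\beta\le1$ and $\Lambda\ge1$, let $\mathcal K(\beta,\Lambda)$ be the class of measurable sets $K\subset Q$ whose perimeter inside every open disc of radius $r$ is at most $\Lambda r^\beta$, for all $r>0$. The worst error on this class is*

$$\mathcal E(\delta)=\sup\{\|x-1_K\|_1:\ K\in\mathcal K(\beta,\Lambda),\ x\in\mathcal B,\ \|A(x-1_K)\|\le\delta\}.$$

The class $\mathcal K(0,\Lambda)$ consists of all sets of perimeter at most $\Lambda$. Every Lipschitz domain in $Q$ belongs to $\mathcal K(1,\Lambda)$ for some $\Lambda$. The competitor $x$ is an arbitrary element of the box. If $\|b-A1_K\|\le\delta$, the solution of (1) has error at most $\mathcal E(2\delta)$. Conversely, any $x\in\mathcal B$ solves (1) for $b=Ax$. Thus $\mathcal E$ describes the accuracy of (1).

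**Theorem 1.** *Let $0<\theta\le1$ and $\Lambda\ge1$.*

*(i) Let $\beta=1$. There are absolute constants $c_1,c_2,\Lambda_0>0$ and a constant $M=M(\Lambda,\theta)$ such that, for $0<\delta\le1$,*

$$\mathcal E(\delta)\le M\delta^{c_1\theta/\Lambda},\qquad\text{and}\qquad \mathcal E(\delta)\ge M^{-1}\delta^{c_2\theta/\Lambda}\quad\text{if }\Lambda\ge\Lambda_0 .$$

*The lower bound holds already for Lipschitz domains.*

*(ii) Let $0\le\beta<1$. There is $C_\beta$, depending only on $\beta$, such that for $0<\delta\le\delta_0(\beta,\Lambda,\theta)$,*

$$C_\beta^{-1}\,\theta\left(\frac{\Lambda}{\theta\log(1/\delta)}\right)^{\frac{2-\beta}{1-\beta}}\le\mathcal E(\delta)\le C_\beta\,\theta\left(\frac{\Lambda}{\theta\log(1/\delta)}\right)^{\frac{2-\beta}{1-\beta}}.$$

The linear problem is exponentially ill-conditioned [5], and only edges tangent to a measured ray are visible in the microlocal sense [15]. Under smoothness bounds, the stability estimates for restricted Radon data are logarithmic [3, 4]. Positivity alone does not remove the logarithm: for probability measures and an angular gap, Wasserstein accuracy $\varepsilon$ requires data errors exponentially small in $1/\varepsilon$ [19]. Stability on special classes of images is studied in [13, 20]. For binary objects there are uniqueness theorems [8], stability theorems for two discrete projections [1], and reconstructions from moments [9]. To our knowledge, neither law in Theorem 1 was known.

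The regularizing effect of active bounds is an old theme [6]. We use the idea, due to Chebyshev and Markov, that a function with few sign changes is controlled by few moments [12]. It is related to theorems of Sturm–Hurwitz type [7, 16]. That idea does not apply directly here, because the number of edges crossed by a ray need not be bounded. We apply it only at one extremal frequency, and only on ray segments with few crossings. The Logvinenko–Sereda inequality [11] then transfers the estimate to the remaining segments.

We also consider the basic scheme of [17] with incomplete steps. The acceptance condition below differs from the one used there.

**Algorithm 1.** *Fix $0<\gamma\le1$ and $x^0\in\mathcal B$. Given $x^k$, let $g_k(x)=\|x-x^k\|^2+\|Ax-b\|^2$, and accept any $x^{k+1}\in\mathcal B$ such that*

$$g_k(x^{k+1})\le(1-\gamma)g_k(x^k)+\gamma\min_{\mathcal B}g_k .$$

Section 2 collects some tools. The upper bounds and the convergence of Algorithm 1 are proved in Section 3. The lower bounds, and a comparison with the unconstrained scheme, are in Section 4.

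**Notations.**

- $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_1$ the $L^1$ norm. Images are extended by zero outside $Q$.
- $\hat v(\zeta)=\iint v(s,t)e^{-i(s\xi+t\eta)}ds\,dt$, where $\zeta=(\xi,\eta)$.
- A real function $v$ *has sign pattern* $K$ if $v\le0$ a.e. on $K$ and $v\ge0$ a.e. outside $K$.
- $C$ and $c$ are positive absolute constants that may change from line to line.

## 2. Some Basic Results

The Cauchy–Schwarz inequality gives $\|A\|\le2$. The Fourier transform of $Av(\cdot,\tau)$ is $\hat v(\xi,-\tau\xi)$, so

$$\|Av\|^2=\frac1{2\pi}\iint_{|\eta|\le\theta|\xi|}|\hat v(\xi,\eta)|^2\,\frac{d\xi\,d\eta}{|\xi|}. \tag{2}$$

Since $\hat v$ is entire for $v\in L^2(Q)$, the operator $A$ is injective. We use three standard facts.

**(F1) Slicing** [2, Section 3.11]. Let $K$ have finite perimeter and fix $\tau$. For a.e. $s$, the function $t\mapsto1_K(s+\tau t,t)$ agrees a.e. with a step function. Let $I,J$ be open intervals, and let $n_I(s)$ be its number of jumps in $I$. Then $\int_Jn_I(s)\,ds$ is at most $\sqrt{1+\tau^2}$ times the perimeter of $K$ in $\{(s+\tau t,t):s\in J,\ t\in I\}$. Also, $\|1_K(\cdot+h)-1_K\|_1\le|h|\operatorname{Per}(K)$.

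**(F2) The Logvinenko–Sereda inequality**, in the form of Kovrijkine [11]. Suppose that $E\subset\mathbb R$ fills at least half of every interval of length $a$. If $\hat f$ is supported in $[-\sigma,\sigma]$, then $\|f\|\le e^{C(a\sigma+1)}\|f\|_{L^2(E)}$. Splitting the spectrum of an arbitrary $f\in L^2(\mathbb R)$ gives

$$\|f\|\le e^{C(a\sigma+1)}\big(\|f\|_{L^2(E)}+\|\hat f\|_{L^2(|\xi|>\sigma)}\big). \tag{3}$$

**(F3) Cutoffs** [10, Sections 1.3 and 1.4]. For every $j\ge1$ there is $a\in C_c^\infty(-1,1)$ with $0\le a\le1$, $a=1$ on $[-\frac12,\frac12]$, and $|a^{(l)}|\le(C_0j)^l$ for $l\le j$. Here $C_0$ is absolute. Bumps and cutoffs can also be taken in the Gevrey class of order $4/3$. Their Fourier transforms are then $O(\exp(-|\zeta|^{2/3}))$ wherever $\operatorname{Im}\zeta$ is bounded.

We say that a real $f\in L^1(-1,1)$ has at most $n$ sign changes if there are distinct $a_1,\dots,a_j\in(-1,1)$, with $j\le n$, such that $f(z)\prod_{l\le j}(z-a_l)$ is a.e. nonnegative or a.e. nonpositive.

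**Lemma 1.** *If $f$ has at most $n$ sign changes and $g\in C^n([-1,1];\mathbb C)$, then*

$$\Big|\int gf\Big|\le2^{n+1}\max_{0\le k\le n}\frac{\|g^{(k)}\|_\infty}{k!}\ \max_{0\le k\le n}\Big|\int z^kf\Big| .$$

*Proof.* Let $p_k=\prod_{l\le k}(z-a_l)$. Newton's interpolation formula reads

$$g(z)=\sum_{k<j}g[a_1,\dots,a_{k+1}]\,p_k(z)+g[a_1,\dots,a_j,z]\,p_j(z).$$

Each divided difference is bounded by the first maximum in the statement. Moreover, $\int|p_jf|=|\int p_jf|$. The absolute values of the coefficients of $p_k$ add up to at most $2^k$, and the result follows. $\square$

**Lemma 2.** *For every $n\ge1$ there is a smooth even probability density $\phi$ supported in $[-1,1]$ such that $\hat\phi\ge\frac12$ on $[-1,1]$ and*

$$|\widehat{z^j\phi}(\omega)|\le C^n\exp\big(-n|\omega/n|^{2/3}\big),\qquad \omega\in\mathbb R,\quad0\le j\le n .$$

*Proof.* Fix an even Gevrey probability density $\phi_0$ on $[-1,1]$ as in (F3). Let $\phi$ be the $n$-fold convolution of $n\phi_0(n\,\cdot)$, so that $\hat\phi(\omega)=\hat\phi_0(\omega/n)^n$. Apply Cauchy's inequality on the circle of radius $n$ about $\omega$, and use $j!\le n^j$. The lower bound follows from $\cos1>\frac12$. $\square$

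**Lemma 3.** *Let $0<R\le1$, $\theta R\le R'\le1$ and $\eta>0$. There is a cutoff $a$ as in (F3) such that $f(s,t)=a(s/R')\,a(t/R)\,e^{i\eta t}$ satisfies $|Af|\le6Re^{-c\eta R}$ everywhere.*

*Proof.* Put $c=1/(2eC_0)$ and $j=\lfloor c\eta R\rfloor$. If $j=0$, use $|Af|\le2R$. Otherwise take the cutoff corresponding to $j$. Along any measured ray, the $j$-th derivative of the amplitude is at most $(2C_0j/R)^j$. Integrating by parts $j$ times gives $|Af|\le2Re^{-j}$. $\square$

## 3. Stability in the Box

If $x\in\mathcal B$, then $x-1_K$ has sign pattern $K$. We show that this information alone allows stable extrapolation of the Fourier transform beyond the cone in (2). Define

$$p=\frac{1-\beta}{2-\beta}\in[0,\tfrac12],\qquad N=\Big(\frac\Lambda\theta\Big)^{\frac1{2-\beta}}\ge1,\qquad \Phi(\lambda)=N\int_1^\lambda y^{p-1}dy .$$

**Theorem 2.** *There are an absolute constant $\kappa\ge2$ and a constant $M=M(\beta,\Lambda,\theta)$ with the following property. If $v\in L^2(Q)$ has sign pattern $K\in\mathcal K(\beta,\Lambda)$, then*

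$$\|\hat v\|_{L^2(|\zeta|\le\lambda)}\le Me^{\kappa\Phi(2\lambda)}\|Av\|\qquad\text{for all }\lambda\ge1 .$$

*Proof.* Let $v\ne0$ and $\delta=\|Av\|$. We take $\kappa=T^{3/2}$, where $T\ge8$ is an absolute constant to be fixed later. The constants $C$ below do not depend on $T$.

*Step 1. Choice of a direction.* By (2),

$$\int_{\mathbb R}\iint_{|\eta|\le\theta|\xi|}\frac{|\hat v(\xi,\eta)|^2}{1+(\eta+\tau\xi)^2}\,d\xi\,d\eta\,d\tau=2\pi^2\delta^2 .$$

Choose $|\tau_0|\le\theta/2$ for which the inner double integral is at most $2\pi^2\delta^2/\theta$. Put $w(s,t)=v(s+\tau_0t,t)$, so that $\hat w(\xi,\eta)=\hat v(\xi,\eta-\tau_0\xi)$. The region $|\eta|\le2\lambda$, $|\xi|>4\lambda/\theta$ corresponds to a subset of the cone in (2). Hence

$$\|\hat w\|_{L^2(|\eta|\le2\lambda,\ |\xi|>4\lambda/\theta)}\le10\,\theta^{-1/2}\lambda\delta,\qquad\lambda\ge1 . \tag{4}$$

*Step 2. The extremal frequency.* The function $m(\lambda)=\|\hat w\|_{L^2(|\eta|\le\lambda)}$ is continuous and bounded. Therefore

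$$S=\max_{\lambda\ge1}e^{-\kappa\Phi(\lambda)}m(\lambda)$$

is attained at some $\Omega\ge1$. In Steps 2–4 we assume that $\Omega\ge2$. Put

$$\nu=N\Omega^p,\qquad n=\lceil T\nu\rceil,\qquad R=Tn/\Omega .$$

Then $\frac12\sqrt T\,n\le\kappa\nu\le\sqrt T\,n$. We also have $\Phi(\Omega)-\Phi(\Omega/2)\ge\nu/2$, and $\Phi(u\Omega)-\Phi(\Omega)\le2\nu\sqrt u$ for $u\ge1$. Maximality of $\Omega$ gives

$$m(\Omega/2)\le e^{-n\sqrt T/4}m(\Omega),\qquad m(u\Omega)\le e^{2n\sqrt{Tu}}\,m(\Omega)\quad(u\ge1).$$

Define $\mu(\eta)=\exp\big(-n(T|\eta|/(2\Omega))^{2/3}\big)$. We require $T$ to be so large that $(y/4)^{2/3}\ge3\sqrt y$ for all $y\ge T$. Decomposing into $|\eta|\le\Omega/2$ and the shells $2^{j-1}\Omega<|\eta|\le2^j\Omega$, we obtain

$$\|\mu\hat w\|\le\Big(e^{-n\sqrt T/4}+\sum_{j\ge0}e^{-n\sqrt{T2^j}}\Big)m(\Omega)\le3e^{-n\sqrt T/4}m(\Omega). \tag{5}$$

Take $\phi$ from Lemma 2. For $0\le j\le n$ and $|\omega|\le\Omega$, define the local moments and the local Fourier coefficients

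$$U_j(s,t)=\int z^j\phi(z)\,w(s,t+Rz)\,dz,\qquad G_\omega(s,t)=\int e^{-i\omega Rz}\phi(z)\,w(s,t+Rz)\,dz .$$

By Lemma 2,

$$\|U_j\|\le C^n\|\mu\hat w\| . \tag{6}$$

We have $\hat G_\omega=\hat\phi(R(\omega-\eta))\,\hat w$. The multiplier has modulus at most 1. For $|\eta|>2\Omega$ its modulus is at most $C^n\mu(\eta)$, because $|\omega-\eta|\ge|\eta|/2$. With $\sigma=4\Omega/\theta$, inequality (4) therefore gives

$$\|\hat G_\omega\|_{L^2(|\xi|>\sigma)}\le10\,\theta^{-1/2}\Omega\delta+C^n\|\mu\hat w\| . \tag{7}$$

*Step 3. Segments with few crossings.* Fix $t$. Let $E_t$ be the set of $s$ for which $t'\mapsto1_K(s+\tau_0t',t')$ has at most $n$ jumps in $(t-R,t+R)$. For a.e. $s\in E_t$, Lemma 1 applies to $f(z)=\phi(z)w(s,t+Rz)$ and $g(z)=e^{-i\omega Rz}$. Since $(Tn)^k/k!\le(eT)^n$ for $k\le n$, it gives

$$|G_\omega(s,t)|\le2(2eT)^n\sum_{j=0}^n|U_j(s,t)| . \tag{8}$$

Next we show that $E_t$ is thick. From $R\ge\nu/\Omega$ and $\nu^{2-\beta}=(\Lambda/\theta)\Omega^{1-\beta}$ we get

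$$\Lambda R^{\beta-1}\le\theta\nu .$$

Put $a=8\Lambda R^\beta/n$. Then

$$\frac aR\le\frac{8\nu}n\le1,\qquad a\sigma=\frac{32\,T\Lambda R^{\beta-1}}\theta\le32n .$$

Let $J$ be an interval of length $a$. The parallelogram in (F1) determined by $J$ and $(t-R,t+R)$ lies in a disc of radius $5R/2$. The number of jumps therefore has integral at most $4\Lambda R^\beta$ over $J$. By Chebyshev's inequality,

$$|J\setminus E_t|\le4\Lambda R^\beta/n=a/2 .$$

Thus (3) applies to $G_\omega(\cdot,t)$ and $E_t$, with a constant at most $C^n$. We insert (8), take the $L^2$ norm in $t$, and use (5), (6) and (7). The result is

$$\|\hat G_\omega\|\le(CT)^n\big(e^{-n\sqrt T/4}m(\Omega)+\theta^{-1/2}\Omega\delta\big),\qquad|\omega|\le\Omega . \tag{9}$$

*Step 4. Absorption.* Since $1/R\le\Omega$ and $\hat\phi\ge\frac12$ on $[-1,1]$, every $|\eta|\le\Omega$ satisfies

$$\int_{-\Omega}^\Omega|\hat\phi(R(\omega-\eta))|^2d\omega\ge\frac1{4R}.$$

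Hence some $\omega\in[-\Omega,\Omega]$ satisfies $\|\hat G_\omega\|^2\ge m(\Omega)^2/(8Tn)$. By (9), there is an absolute $C_1\ge1$ such that

$$m(\Omega)\le(C_1T^2)^n\big(e^{-n\sqrt T/4}m(\Omega)+\theta^{-1/2}\Omega\delta\big).$$

We now fix $T$, requiring also that $2C_1T^2\le e^{\sqrt T/8}$. The first term on the right can then be absorbed, and

$$m(\Omega)\le e^{n\sqrt T/8}\,\theta^{-1/2}\Omega\delta .$$

We have $\kappa\Phi(\Omega)\ge\kappa\nu/2\ge n\sqrt T/4$, and also $\kappa\Phi(\Omega)\ge2\log\Omega$. Consequently $S\le\theta^{-1/2}\delta$.

*Step 5. Low frequencies.* If $\Omega<2$, then $S\le m(2)$. By (4) with $\lambda=1$,

$$S\le10\,\theta^{-1/2}\delta+\|\hat v\|_{L^2(D)},\qquad D=\{|\zeta|\le6/\theta\}. \tag{10}$$

By Step 4, (10) holds in both cases. Define

$$\|v\|_*=\sup_{\lambda\ge1}e^{-\kappa\Phi(2\lambda)}\|\hat v\|_{L^2(|\zeta|\le\lambda)} .$$

Since $\|\hat v\|_{L^2(|\zeta|\le\lambda)}\le m(2\lambda)$, we have $\|v\|_*\le S<\infty$. In view of (10), it remains to find $M'=M'(\beta,\Lambda,\theta)$ such that

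$$\|\hat v\|_{L^2(D)}\le\tfrac12\|v\|_*+M'\|Av\|\qquad\text{for all }v\in L^2(Q).$$

If there is no such constant, there are $v_j$ with $\|\hat v_j\|_{L^2(D)}=1$, $\|v_j\|_*\le2$ and $\|Av_j\|\to0$. Let $\chi$ be a Gevrey cutoff equal to 1 on $Q$. Then $\hat v_j=(2\pi)^{-2}\hat\chi*\hat v_j$ on $\mathbb C^2$. Because $\Phi(\lambda)\le2N\sqrt\lambda$, the decay in (F3) shows that the $\hat v_j$ are uniformly bounded on compact subsets of $\mathbb C^2$.

By Montel's theorem, a subsequence converges locally uniformly to an entire function. By (2), the limit vanishes on the real cone $|\eta|\le\theta|\xi|$, so it is zero. This contradicts $\|\hat v_j\|_{L^2(D)}=1$. $\square$

*Proof of the upper bounds in Theorem 1.* Let $v=x-1_K$ with $\|Av\|\le\delta$, and put $h=1_Q-2\cdot1_K$. Then $|v|\le1$ and $\|v\|_1=\int vh$.

Fix a real Schwartz function $\rho$ of integral one whose Fourier transform is supported in the unit disc. Put $\rho_\lambda=\lambda^2\rho(\lambda\,\cdot)$. Since $\operatorname{Per}(K)\le2\Lambda$, (F1) gives $\|h-\rho_\lambda*h\|_1\le C\Lambda/\lambda$. Plancherel's identity and Theorem 2 control $\int v\,(\rho_\lambda*h)$. Thus

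$$\|v\|_1\le\frac{C\Lambda}\lambda+CMe^{\kappa\Phi(2\lambda)}\delta,\qquad\lambda\ge1 . \tag{11}$$

If $\beta=1$, then $\Phi(\lambda)=(\Lambda/\theta)\log\lambda$. Take $\lambda=\delta^{-\alpha}$ with $\alpha=(1+\kappa\Lambda/\theta)^{-1}$. Both terms in (11) are then multiples of $\delta^\alpha$, and $\alpha\ge\theta/(2\kappa\Lambda)$.

If $\beta<1$, then $\Phi(\lambda)\le N\lambda^p/p$. For small $\delta$, define $\lambda\ge1$ by $\kappa N(2\lambda)^p/p=\frac12\log(1/\delta)$. Then

$$\|v\|_1\le C_\beta\Lambda\big(N/\log(1/\delta)\big)^{1/p}+CM\sqrt\delta .$$

The last term is negligible for $\delta\le\delta_0$, and $\Lambda N^{1/p}=\theta(\Lambda/\theta)^{1/p}$. $\square$

The same proof applies to a box $l\le x\le u$ with bounded measurable bounds, when the true image equals $u$ on $K$ and $l$ elsewhere. The first term in (11) is then multiplied by $\sup(u-l)$.

### 3.1. Convergence of the incomplete scheme

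**Theorem 3.** *Let $K\in\mathcal K(\beta,\Lambda)$ and $\|b-A1_K\|\le\delta\le1$. Every sequence generated by Algorithm 1 satisfies*

$$\|x^k-1_K\|_1\le\mathcal E\big(2\delta+7(\gamma k)^{-1/2}\big)\qquad\text{for all }k\ge1 .$$

*Conversely, if $b=Ax$ with $x\in\mathcal B$, then $\liminf_k\|x^k-1_K\|_1\ge\|x-1_K\|_1$.*

*Proof.* Put $\Delta_k=\|Ax^k-b\|^2-\|A1_K-b\|^2$. This sequence is nonincreasing. Since $\|A\|\le2$ and $\mathcal B$ has diameter 2, we have $\Delta_0\le25$.

Evaluate $g_k$ at $x^k+u(1_K-x^k)$, where $0\le u\le1$. Convexity and the acceptance condition give

$$\Delta_{k+1}\le\Delta_k-\gamma u\Delta_k+4\gamma u^2 .$$

If $\Delta_k>0$, the choice $u=\Delta_k/32$ yields $\Delta_{k+1}\le\Delta_k-\gamma\Delta_k^2/40$. Hence $\Delta_k\le40/(\gamma k)$, and therefore $\|A(x^k-1_K)\|\le2\delta+7(\gamma k)^{-1/2}$. This proves the first assertion.

If $b=Ax$, the same argument with $x$ in place of $1_K$ gives $Ax^k\to Ax$. By injectivity, $x^k$ converges weakly to $x$. The second assertion follows from weak lower semicontinuity of the $L^1$ norm. $\square$

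The error bound is nonincreasing in $k$, so no early stopping is needed. For $\beta=1$ it is $O((\delta+k^{-1/2})^{c_1\theta/\Lambda})$.

## 4. Test Images

Suppose that $|v|\le1$, that $v$ is supported in $Q$, and that $v$ has sign pattern $K$. Then $1_K+v\in\mathcal B$. To prove the lower bounds we construct such functions with very small data.

### 4.1. The case $\beta<1$

Let $n$ be a large integer with $\theta n\ge1$ and

$$R:=\Big(\frac\Lambda{30\,\theta n}\Big)^{\frac1{1-\beta}}\le\frac12 .$$

Put $s_l=2lR^\beta$ for the integers $|l|\le R^{-\beta}/4$. The number of these points lies between $R^{-\beta}/4$ and $2R^{-\beta}$. The rectangles $\{|s-s_l|<\theta R,\ |t|<R\}$ are disjoint and contained in $Q$. Let $K$ be the part of their union where $\sin(\pi nt/R)<0$.

Inside a disc of radius $r$, each rectangle contributes at most $4\theta n\min(r,R)+2\min(r,R)$ to the horizontal boundary of $K$, and at most $4\min(r,R)$ to its vertical boundary. The total is at most $10\,\theta n\min(r,R)$.

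The disc meets at most $2+r/R^\beta$ rectangles. This number is at most 3 when $r\le R$, and at most $3(r/R)^\beta$ when $R\le r\le1$. The latter bound also covers $r\ge1$, by the count of the points $s_l$. Hence the perimeter of $K$ in the disc is at most

$$30\,\theta nR^{1-\beta}r^\beta=\Lambda r^\beta ,$$

and $K\in\mathcal K(\beta,\Lambda)$.

Take the cutoff of Lemma 3 for $R'=\theta R$ and $\eta=\pi n/R$, and define

$$v(s,t)=\sum_la\Big(\frac{s-s_l}{\theta R}\Big)\,a\Big(\frac tR\Big)\sin\frac{\pi nt}R .$$

This function has sign pattern $K$, and $|v|\le1$. Since $A$ commutes with translations in $s$, Lemma 3 gives $\|Av\|\le Ce^{-cn}$. On the other hand, $\|v\|_1\ge\theta R^{2-\beta}/7$. For small $\delta$, the choice $n=\lceil C\log(1/\delta)\rceil$ proves the lower bound in Theorem 1(ii). $\square$

### 4.2. Lipschitz domains

We use a sawtooth edge whose mean direction lies just outside the measured range. Let $H\ge1$ be a large absolute constant, to be fixed below, and put

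$$L=\Lambda/54,\qquad n=\lfloor L/(16H\theta)\rfloor .$$

Choose $\Lambda_0$ so that $L\ge1$ and $n\ge2$ whenever $\Lambda\ge\Lambda_0$.

*A profile with vanishing moments.* Let $W(y)=(\sin(Hy)/(Hy))^{4n}$. Its Fourier transform is supported in $[-4nH,4nH]$. Moreover, $0\le W(y)\le\min(1,|Hy|^{-4n})$, and $W\ge(5/6)^{4n}$ on $[-1/H,1/H]$.

Define $h(y)=3y|y|$ for $|y|>1$. On $[-1,1]$ let $h=q$, where $q$ is the polynomial of degree less than $n$ determined by

$$\int_{\mathbb R}y^jh(y)W(y)\,dy=0,\qquad0\le j<n . \tag{12}$$

It exists because the Gram matrix of the monomials for the weight $W$ on $[-1,1]$ is positive definite. Note that $\int|y|^n|h|W<\infty$.

Write $[q]$ for the sum of the absolute values of the coefficients of $q$. Expansion in Legendre polynomials gives $[P]\le C^n\|P\|_{L^2(-1,1)}$ for every polynomial $P$ of degree less than $n$. Apply this to $P=q(\cdot/H)$ and use (12):

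$$C^{-n}H^{1-2n}[q]^2\le\int_{-1}^1q^2W=-\int_{|y|>1}qhW\le6H^{-4n}[q] .$$

Thus $[q]\le(C/H^2)^n$. We fix $H$ so that $|q|\le1/100$ and $|q'|\le1/100$ on $[-1,1]$, for every $n\ge2$.

*Its sign pattern.* For $|u|\le1$ and $y\in\mathbb R$, put

$$F(u,y)=\Big(\frac y4-u\Big)\Big(1+\frac{uy}2\Big)+h(y).$$

There are three regions.

- If $|y|>1$, the product has modulus at most $2y^2$, so $F$ has the sign of $y$.
- If $|y|\le1$ and $|u|\ge1/3$, the product has modulus at least $1/24$, so $F$ has the sign of $-u$.
- If $|y|\le1$ and $|u|\le1/3$, then $|\partial_uF|\le2$ and $\partial_yF=\frac14(1-2u^2+uy)+q'(y)\ge\frac1{10}$.

It follows that there is a 20-Lipschitz function $Y:[-1,1]\to[-1,1]$ such that $F<0$ for $y<Y(u)$ and $F>0$ for $y>Y(u)$.

Define $V(z,y)=\frac15W(y)F(\cos z,y)$. Then $|V|\le1$, and

$$5V(z,y)=h(y)W(y)+\Big(\frac{y^2}8-1\Big)W(y)\cos z-\frac y4W(y)\cos2z . \tag{13}$$

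*The image.* For $0<r<1/(4L)$, let

$$K_r=\{(s,t):|t|<\tfrac14,\ -1<s<2\theta t+Lr\,Y(\cos(t/r))\}.$$

This is a Lipschitz domain in $Q$. Its boundary consists of three segments and a graph with Lipschitz constant at most $2+20L$. Hence $K_r\in\mathcal K(1,\Lambda)$.

Fix a smooth $0\le\psi\le1$, supported in $(-\frac12,\frac12)\times(-\frac14,\frac14)$ and equal to 1 near the origin. Put

$$v_r(s,t)=\psi(s,t)\,V\Big(\frac tr,\frac{s-2\theta t}{Lr}\Big).$$

Then $v_r$ has sign pattern $K_r$ and $|v_r|\le1$. For small $r$ we have $\|v_r\|_1\ge c'r$, where $c'>0$ is independent of $r$.

*The data.* On the ray with parameters $(s,\tau)$, the arguments of $V$ are

$$z=\frac tr,\qquad y=\frac{s+(\tau-2\theta)t}{Lr},\qquad\text{with}\quad\theta\le|\tau-2\theta|\le3\theta .$$

In the integral of the first term of (13), take $y$ as the integration variable. The Jacobian is $O(r)$, and $\psi$ becomes a function of $ry$ with uniformly bounded derivatives. Taylor's formula and (12) bound this integral by $O(r^{n+1})$.

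The other two terms are superpositions of the waves $e^{i(kz+\omega y)}$, with $|k|\in\{1,2\}$ and $|\omega|\le4nH$, and with bounded amplitudes independent of $r$. Along the ray, the derivative of the phase has modulus

$$\frac1r\Big|k+\frac{\omega(\tau-2\theta)}L\Big|\ge\frac1r\Big(1-\frac{12nH\theta}L\Big)\ge\frac1{4r}.$$

Repeated integration by parts bounds their integrals by $O(r^{n+1})$ as well.

These bounds are uniform in $(s,\tau)$, so $\|Av_r\|\le C'r^{n+1}$ with $C'$ independent of $r$. Therefore $\mathcal E(\delta)\ge c''\delta^{1/(n+1)}$ for small $\delta$, where $c''=c''(\Lambda,\theta)>0$. By monotonicity this extends to $\delta\le1$ after decreasing $c''$. Since $n+1\ge\Lambda/(864H\theta)$, the proof of Theorem 1 is complete. $\square$

**Remark 1.** The loss in the exponent occurs at a single Lipschitz domain. Take trapezoidal cutoffs $\chi_j(t)$ with disjoint supports in $(-\frac14,\frac14)$, and use the edge

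$$s=2\theta t+\sum_j\chi_j(t)Lr_j\,Y(\cos(t/r_j)).$$

If the $r_j$ are small enough, this graph has Lipschitz constant at most $2+21L$, so the domain $K$ still belongs to $\mathcal K(1,\Lambda)$. Repeat the construction with $\psi_j$ supported where $\chi_j=1$ and equal to 1 near a point of the line $s=2\theta t$. Decreasing $r_j$ if necessary, we obtain $1_K+v_j\in\mathcal B$ with $\|v_j\|_1\ge j\|Av_j\|^{1/n}>0$. Thus no estimate with exponent $1/n$ holds at $K$.

### 4.3. The scheme without bounds

**Proposition 1.** *Let $K=(-\frac12,\frac12)^2$ and fix any data $b$. Run Algorithm 1 with $x^0=0$, $\gamma=1$, and $\mathcal B$ replaced by $L^2(Q)$. Then $\|x^k-1_K\|_1\ge c/\log k$ for all sufficiently large $k$.*

*Proof.* The iteration is $x^{k+1}=x^k-A^*(Ax^{k+1}-b)$, and the residual norms are at most $\|b\|$. Hence $x^k=A^*y^k$ with $\|y^k\|\le k\|b\|$.

Let $f$ be the real part of the function in Lemma 3, with $R=R'=1$ and $\eta\in\pi+4\pi\mathbb N$. Then $|f|\le1$ and $\int_Kf=2/\eta$. Therefore

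$$\|x^k-1_K\|_1\ge\int f\,(1_K-x^k)\ge\frac2\eta-Ck\|b\|e^{-c\eta}.$$

Choose $\eta$ within $4\pi$ of a sufficiently large absolute multiple of $\log k$. $\square$

This square belongs to $\mathcal K(1,8)$. With exact data, the unconstrained scheme thus needs exponentially many iterations in $1/\varepsilon$ to reach accuracy $\varepsilon$. By Theorem 3, the scheme with the box needs only polynomially many.

## 5. Conclusions

For binary images, the regularizing effect of the box observed in [17] is governed by how much edge length can concentrate in small discs. Within the scale $\mathcal K(\beta,\Lambda)$, Hölder stability holds exactly when $\beta=1$. It then holds for every aperture, including at edges that no measured ray touches tangentially. For Lipschitz domains, the best exponent nevertheless tends to zero with the aperture once $\Lambda\ge\Lambda_0$. Under a perimeter bound alone, the worst error has order $\Lambda^2/(\theta\log^2(1/\delta))$.

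The results concern continuous parallel-ray data in the plane and true images that lie on the bounds. The constants $M$ and $\delta_0$ come from a compactness argument and are not explicit. The lower bounds apply to problem (1) and Algorithm 1. They do not exclude better rates for methods that also require the reconstruction to be binary.

## References

[1] A. Alpers and S. Brunetti, *Stability results for the reconstruction of binary pictures from two projections*, Image and Vision Computing, **25** (2007), 1599–1608.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] J. Andersson and J. Boman, *Stability estimates with a priori bound for the inverse local Radon transform*, arXiv:1405.3922.

[4] P. Caro, D. Dos Santos Ferreira and A. Ruiz, *Stability estimates for the Radon transform with restricted data and applications*, Adv. Math., **267** (2014), 523–564.

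[5] M. E. Davison, *The ill-conditioned nature of the limited angle tomography problem*, SIAM J. Appl. Math., **43** (1983), 428–448.

[6] D. L. Donoho, I. M. Johnstone, J. C. Hoch and A. S. Stern, *Maximum entropy and the nearly black object*, J. Roy. Statist. Soc. B, **54** (1992), 41–81.

[7] A. Eremenko and D. Novikov, *Oscillation of Fourier integrals with a spectral gap*, J. Math. Pures Appl., **83** (2004), 313–365.

[8] P. C. Fishburn, J. C. Lagarias, J. A. Reeds and L. A. Shepp, *Sets uniquely determined by projections on axes I. Continuous case*, SIAM J. Appl. Math., **50** (1990), 288–306.

[9] B. Gustafsson, C. He, P. Milanfar and M. Putinar, *Reconstructing planar domains from their moments*, Inverse Problems, **16** (2000), 1053–1070.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[11] O. Kovrijkine, *Some results related to the Logvinenko–Sereda theorem*, Proc. Amer. Math. Soc., **129** (2001), 3037–3047.

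[12] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, 1977.

[13] V. Lebovici, *Reconstruction of piecewise constant functions from X-ray data*, arXiv:1901.01909.

[14] C. Popa and R. Zdunek, *Kaczmarz extended algorithm for tomographic image reconstruction from limited-data*, Mathematics and Computers in Simulation, **65** (2004), 579–598.

[15] E. T. Quinto, *Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$*, SIAM J. Math. Anal., **24** (1993), 1215–1225.

[16] A. Sagiv and S. Steinerberger, *Transport and interface: an uncertainty principle for the Wasserstein distance*, arXiv:1905.07450.

[17] H. Scolnik, N. Echebest and M. T. Guardarucci, *On the incomplete oblique projections method for solving box constrained least squares problems*, Numerical Algorithms, **66** (2014), 17–32.

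[18] H. D. Scolnik, N. Echebest, M. T. Guardarucci and M. C. Vacchino, *Incomplete oblique projections for solving large inconsistent linear systems*, Mathematical Programming B, **111** (2008), 273–300.

[19] *Sharp stability for restricted Cramér–Wold projections*, arXiv:2612.32456 (2026).

[20] Y. Wang and Y. Zhong, *Robustness of data-driven approaches in limited angle tomography*, arXiv:2403.11350.
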